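# What a Shallow Wasserstein Critic Can Certify: Matching Fairness Bounds in the Number of Classes and the Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Leteno et al. (2025) show that a classifier with a margin is nearly fair when the Wasserstein Dependency Measure between its representation and that of a sensitive attribute predictor is small. Their algorithm replaces this measure by a ReLU critic with one hidden layer. We determine how much of the guarantee survives. We consider affine heads with normalized logits, a margin $\xi\le10^{-3}$, and a sufficiently large number $N$ of classes or groups. If every example has margin $\xi$, the population value of the critic below which a constant demographic parity violation is excluded is
$$\xi\exp\Big(-\Theta\Big(\min\Big\{\frac{\log N}{\xi},\ \sqrt N\log\log\frac1\xi\Big\}\Big)\Big).$$
If a small fixed fraction of the examples may miss the margin, the minimum is replaced by its second term. The hardness comes from examples in which the prediction reveals a binary sensitive attribute with probability 99%. Hence no guarantee for this critic can be polynomial in $N$ and $1/\xi$.

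## 1. Introduction

A common way to train a fair classifier is to penalize the dependency between its hidden representation and a sensitive attribute. In Wasserstein Fair Classification (WFC), Leteno et al. (2025) penalize the Wasserstein Dependency Measure $I_W(Z_y,Z_a)$ of Ozair et al. (2019). Here $Z_y$ is the representation used to predict the label, and $Z_a$ is the representation of a second network, the *demonic* model, which predicts the attribute. Their analysis links demographic parity to $I_W(\hat Y,A)$, replaces the attribute $A$ by its prediction $\hat A$, and passes from predictions to representations. The last step is their Theorem 5. For 1-Lipschitz heads with margin $\xi$ on all examples, it shows that $I_W(Z_y,Z_a)\le\xi/\mathrm{poly}(N)$ makes $\hat Y$ and $\hat A$ nearly independent, where $N$ bounds the numbers of classes and groups.

WFC makes one more approximation, which that analysis does not cover. The supremum over Lipschitz functions that defines $I_W$ is restricted to a *critic*, a ReLU network with one hidden layer and clipped weights. This may look harmless. The representations are taken from the last hidden layers, so both heads are affine, and the critic is deeper than either of them. However, the predictions also go through an argmax. We ask how small the value of the critic must be before it says anything about that argmax.

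*Contributions.* We answer this question up to a constant factor in the exponent, simultaneously in $N$ and $\xi$. We work at the population level, with affine heads, normalized logits, $\xi\le10^{-3}$, a constant level of unfairness, and $N$ larger than a constant.

First, we construct classifiers that are almost maximally unfair although every example has margin $\xi$ and the demonic model is perfect. On them, the critic has value $N^{-\Omega(1/\xi)}$ when the margin is large, and $\xi\,(\log\frac1\xi)^{-\Omega(\sqrt N)}$ when it is small. Second, we prove a matching guarantee, which is an analogue of Theorem 5 of Leteno et al. (2025) for the critic they train. Third, we show that the fraction $\delta$ of low-margin examples changes the rate itself. At a fixed margin, the loss is polynomial in $N$ when $\delta=0$, and it is $\exp(\Theta(\sqrt N))$ when $\delta=0.01$.

*Organization of the paper.* Section 2 reviews earlier work. Section 3 defines the quantity computed by the critic and relates it to fairness. Section 4 states the results, and Section 5 explains the construction. Sections 6 and 7 give conclusions and limitations. The appendices contain the remaining proofs.

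## 2. Related Works

*Fairness with restricted adversaries.* A distance defined by a neural critic can be much weaker than the Wasserstein distance (Arora et al., 2017). Kim et al. (2022) show that a single sigmoid unit nevertheless controls the fairness of sufficiently regular prediction functions. The closest work in spirit is that of Ravfogel et al. (2023). They show that a representation guarded against binary log-linear probes can leak the attribute through a multiclass log-linear classifier. Their construction does not quantify the effect in terms of the number of classes or the margin.

*One-dimensional projections.* Each unit of a shallow critic sees one projection of its input. Zaitsev (1998) shows that two distributions can be far apart although all their projections are close. Conversely, Bobkov and Götze (2024) prove that on the unit ball of $\mathbb R^d$ the Wasserstein distance is at most $18$ times the max-sliced distance raised to the power $2/(d+2)$. Applied to the logits, this certifies fairness once the max-sliced distance is below $\exp(-\Theta(N\log(N/\xi)))$. That distance dominates the value of the critic, so our Theorem 3 improves the requirement to $\xi\exp(-O(\sqrt N\log\log\frac1\xi))$.

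*Depth separation and polynomial approximation.* Exponential separations between one and two hidden layers go back to Eldan and Shamir (2016) and Daniely (2017). For the maximum of $d$ numbers, Safran et al. (2024) show that one hidden layer with exponentially bounded weights needs width $d^\ell$ to reach accuracy $d^{-\Theta(\ell)}$. Safran (2026) studies its exact computation.

The square root in our exponent is the approximate degree of OR (Nisan and Szegedy, 1994). It yields $\exp(\Omega(\sqrt n))$ lower bounds for disjointness and disjunctions (Razborov, 2003; Klivans and Sherstov, 2010; Sherstov, 2011). The rate $\exp(\Theta(\sqrt N))$ for constant $\xi$ and $\delta>0$ is what those results suggest. Their hard inputs, however, have many coordinates tied at the maximum, which a margin forbids. To our knowledge, the rate $N^{\Theta(1/\xi)}$, the rate $(\log\frac1\xi)^{\Theta(\sqrt N)}$ and the transition between them are new.

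We borrow several tools. These are the Fourier representation of shallow networks (Barron, 1993), Chebyshev-type polynomials for intersections of halfspaces (Klivans and Servedio, 2008), mixtures of scales as in lower bounds for greater-than (Viola, 2015), and a priority structure reminiscent of ODD-MAX-BIT (Beigel, 1994).

## 3. Critic Dependency and Group Fairness

This section fixes the setting and records what stronger critics achieve.

### 3.1 Notations

There are $K\ge2$ labels and $M\ge2$ groups, and $N=\max(K,M)$. The ground metric is $\|\cdot\|_p$ with $p\in[1,\infty]$, and $q$ is the conjugate exponent. No constant below depends on $p$.

A *configuration* consists of two bounded random vectors $Z_y,Z_a$ of any finite dimensions and two affine heads $f,g$. Each coordinate of $f$ and $g$ is 1-Lipschitz, and
$$f(Z_y)\in[-1,1]^K,\qquad g(Z_a)\in[-1,1]^M\qquad\text{almost surely.}$$
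The predictions are $\hat Y=\arg\max f(Z_y)$ and $\hat A=\arg\max g(Z_a)$, with ties going to the smallest index. The *margin* of a vector is the gap between its two largest entries. Given $\xi>0$, we follow Leteno et al. (2025) and write $\delta$ for the probability that $f(Z_y)$ or $g(Z_a)$ has margin less than $\xi$.

For a signed measure $\nu$, we write $\|\nu\|$ for the mass of $|\nu|$ and $\widehat\nu(\omega)=\int e^{i\omega\cdot x}d\nu(x)$. The coefficient of $\lambda^t$ in a polynomial $\Phi$ is $[\lambda^t]\Phi$.

### 3.2 Group Fairness

Let $\Delta$ be the total variation distance between the law of $(\hat Y,\hat A)$ and the product of its marginals:
$$\Delta=\frac12\sum_a\mathbb P(\hat A=a)\sum_y\big|\mathbb P(\hat Y=y\mid\hat A=a)-\mathbb P(\hat Y=y)\big|.$$
This aggregates the demographic parity gaps with respect to $\hat A$. By Lemma 1 of Leteno et al. (2025), $I_W(\hat Y,\hat A)=2^{1/p}\Delta$ for one-hot encodings. With two groups, $\Delta\le1/2$.

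### 3.3 The Dependency Seen by the Critic

Let $\mu$ be the law of $z=(Z_y,Z_a)$ minus the product of the laws of $Z_y$ and $Z_a$. The *value* of a critic $F$ is $\int F\,d\mu$, and $I_W(Z_y,Z_a)$ is the largest value of a 1-Lipschitz critic. We define
$$I_C(Z_y,Z_a)=\sup_{\|w\|_q\le1,\ b\in\mathbb R}\Big|\int(w\cdot z+b)_+\,d\mu(z)\Big|.$$
This is the supremum of the values of the networks $\sum_jv_j(w_j\cdot z+b_j)_+$, of any width, with $\sum_j|v_j|\,\|w_j\|_q\le1$. Clearly $I_C\le I_W$. The critic of WFC has 512 units with weights clipped to $[-0.01,0.01]$, so its value is at most $0.0512\,I_C$ with $p=1$.

For $L$-Lipschitz heads with logits in $[-R,R]$, all our results apply after replacing $\xi$ by $\xi/R$ and $I_C$ by $LI_C/R$.

### 3.4 Connection with Deeper Critics

The following elementary observation is our benchmark.

**Lemma 1 (Two hidden layers suffice).** *If $\delta=0$, then $I_W(Z_y,Z_a)\ge\xi\Delta$. Moreover, some ReLU critic acting on the logits, with two hidden layers, $O(N^2)$ units and weights in $\{-1,0,1\}$, has value $\xi\Delta$.*

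**Proof.** Both margins hold almost surely under the joint law and under the product law. Two vectors with margin at least $\xi$ and different argmax differ by at least $\xi$ in some coordinate. Every coupling of the two laws changes $(\hat Y,\hat A)$ with probability at least $\Delta$, which gives the first claim. Now take a set $S$ of pairs with $\mu\{(\hat Y,\hat A)\in S\}=\Delta$. Under both laws, almost surely,
$$\sum_{(k,m)\in S}\Big(\xi-\sum_j(f_j-f_k)_+-\sum_l(g_l-g_m)_+\Big)_+=\xi\,\mathbf 1\{(\hat Y,\hat A)\in S\}.\qquad\blacksquare$$

## 4. The Cost of the Critic Approximation

Two exponents govern the results. They correspond to a soft margin ($\delta>0$) and to a hard margin ($\delta=0$):
$$\Gamma_{\rm s}(N,\xi)=\sqrt N\,\log\log\frac1\xi,\qquad\Gamma_{\rm h}(N,\xi)=\min\Big\{\frac{\log N}{\xi},\ \Gamma_{\rm s}(N,\xi)\Big\}.$$

### 4.1 Unfair Classifiers That the Critic Misses

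**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there are $c>0$ and $K_0$ such that the following holds for all $K\ge K_0$, $M\ge2$ and $\xi\le10^{-3}$. There are two configurations in which both heads are the identity, $Z_a$ is the one-hot encoding of a uniform bit $A$, and some set $S$ of labels satisfies*
$$\mathbb P(\hat Y\in S\mid A=1)\ge1-\varepsilon,\qquad\mathbb P(\hat Y\in S\mid A=0)\le\varepsilon.$$

1. *In the first, $\delta=0$ and $I_C(Z_y,Z_a)\le\xi\exp(-c\,\Gamma_{\rm h}(K,\xi))$.*
2. *In the second, $\delta\le\varepsilon$ and $I_C(Z_y,Z_a)\le\xi\exp(-c\,\Gamma_{\rm s}(K,\xi))$.*

**Proof.** See Appendix C. $\blacksquare$

*Remark.* Here $\hat A=A$ and $\Delta\ge1/2-\varepsilon$. In the first configuration the demonic model makes no error, the heads are isometries, and no example has a low margin. Lemma 1 gives $I_W\ge(1/2-\varepsilon)\xi$, so the failure is due to the critic alone. For $\xi=K^{-1/2}$ we get $I_W=\Omega(K^{-1/2})$, whereas $I_C=(\log K)^{-\Omega(\sqrt K)}$. Theorem 5 of Leteno et al. (2025) therefore does not extend to $I_C$, even with an additional factor polynomial in $N$ and $1/\xi$.

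### 4.2 A Matching Guarantee

We next show that no example can do substantially better.

**Theorem 3.** *For every $\eta\in(0,1)$ there is $C$ such that, for all $K,M\ge2$ and $\xi\le10^{-3}$, every configuration satisfies*
$$\Delta\le\eta+3\delta+\exp\big(C\,\Gamma_{\rm s}(N,\xi)\big)\frac{I_C(Z_y,Z_a)}{\xi}.$$
*If $\delta=0$, the same holds with $\Gamma_{\rm h}$ in place of $\Gamma_{\rm s}$.*

**Proof.** See Appendix D. $\blacksquare$

Define the *certification threshold* $\tau(K,M,\xi,\delta_0)$ as the infimum of $I_C$ over configurations with $\delta\le\delta_0$ and $\Delta\ge1/4$. It is the largest number such that $I_C<\tau$ and $\delta\le\delta_0$ imply $\Delta<1/4$.

**Corollary 4.** *Fix $\delta_0\in[0,1/20]$. There are $c,C>0$ and $N_0$, depending only on $\delta_0$, such that for $N\ge N_0$ and $\xi\le10^{-3}$,*
$$\xi\,e^{-C\Gamma(N,\xi)}\le\tau(K,M,\xi,\delta_0)\le\xi\,e^{-c\Gamma(N,\xi)},$$
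*where $\Gamma=\Gamma_{\rm h}$ if $\delta_0=0$ and $\Gamma=\Gamma_{\rm s}$ otherwise.*

**Proof.** The left inequality follows from Theorem 3 with $\eta=1/20$, since $\Gamma\ge1$. For the right one, apply Theorem 2 with $\varepsilon=1/4$ if $\delta_0=0$ and with $\varepsilon=\delta_0$ otherwise. If $M>K$, exchange the roles of the two networks. $\blacksquare$

*Remark.* Under a hard margin, the regimes meet at $\xi\asymp\log N/(\sqrt N\log\log N)$. Above this margin the threshold is $N^{-\Theta(1/\xi)}$, and below it the threshold is $\xi(\log\frac1\xi)^{-\Theta(\sqrt N)}$. By Lemma 1, the corresponding threshold for $I_W$ is at least $\xi/4$ for every $N$.

### 4.3 Probes and Kernel Penalties

A variant of the example also defeats other common tests.

**Corollary 5.** *For every $\varepsilon\in(0,1/2)$ there are $c>0$ and $K_0$ such that the following holds for $K\ge K_0$ and $1/K\le\xi\le10^{-3}$. There are two laws for $Z_y$ on $[-1,1]^K$, one per group, under which $Z_y$ has margin at least $\xi$ almost surely. One coordinate is the argmax with probability at least $1-\varepsilon$ in one group and at most $\varepsilon$ in the other. Yet both of the following are at most $\exp(-c\,\Gamma_{\rm h}(K,\xi))$:*

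1. *the total variation distance between the two laws of $w\cdot Z_y$, for every $w$;*
2. *the maximum mean discrepancy between the two laws, for every continuous translation-invariant positive definite kernel with $k(x,x)=1$.*

**Proof.** See Appendix C. $\blacksquare$

*Remark.* In this range of margins, changing the activation of the critic to a bounded one does not help, however large the first-layer weights are.

## 5. Construction of the Examples

All the examples come from the next statement.

**Proposition 6.** *For every $\varepsilon\in(0,1/2)$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $0<h\le2^{-8}$, there are probability measures $P_0,P_1$ on $[-\frac12,\frac12]^{2n}$ with*
$$P_0(\max_ix_i<0)\ge1-\varepsilon,\qquad P_1(\max_ix_i>0)\ge1-\varepsilon,\qquad\sup_\omega|\widehat P_1(\omega)-\widehat P_0(\omega)|\le n^{-2}e^{-c\Gamma_{\rm h}(n,h)},$$
*and under both of which the vector $(0,x)$ has margin at least $h$ almost surely. If the margin is only required with probability $1-\varepsilon$, then $\Gamma_{\rm h}$ can be replaced by $\Gamma_{\rm s}$.*

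**Proof.** See Appendix B. $\blacksquare$

The proof has three ingredients.

*Hiding one positive logit.* We start from two laws on $n$ pairs of logits. In one, all logits are negative. In the other, a single logit is positive. By Markov's inequality for polynomials, their difference can be imitated in the Fourier domain by a signed measure of small mass. Subtracting this correction settles the soft margin case.

*Removing the ties.* The correction lives on vectors with many positive logits, so it violates the margin. We repair it by raising one more logit to a higher level. This creates a new Fourier error, which we cancel by a smaller correction, repaired in turn at the next level. There is room for about $1/h$ levels. While fewer than about $\sqrt n$ have been used, each one gains a power of $n$. This gives the term $(\log N)/\xi$.

*Using many scales.* The lowest levels carry most of the mass, and we spread each of them over about $\sqrt{\log(1/h)}$ scales. A given frequency responds to only a few scales. This gives the factor $\log\log(1/\xi)$.

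## 6. Conclusion

For affine heads, many classes and a constant level of unfairness, we have determined the exponent of the best fairness guarantee that a one-hidden-layer ReLU critic can give. The loss relative to the exact Wasserstein Dependency Measure can be superpolynomial. Under a hard margin, a second hidden layer of quadratic size detects the unfairness.

*Perspectives.* Corollary 4 treats $\delta_0=0$ and constant $\delta_0>0$. The transition between the two, with $\delta_0$ tending to zero as $N$ grows, remains open. So does the optimal dependence on $\eta$ in Theorem 3.

## 7. Limitations

The examples are worst cases, and we do not claim that training on text produces them. Our constants are not optimized, and $K_0$ is large, so Theorem 2 gives no numerical conclusion for the 2 or 28 classes used by Leteno et al. (2025). The upper and lower bounds match only up to a constant factor in the exponent. All statements concern population values, and they ignore the statistical and computational cost of training a critic. The results do not contradict the theorems of Leteno et al. (2025), which concern the exact $I_W$.

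## Appendix A. Technical Lemmas

The first lemma is a classical estimate of Bernstein and Markov type.

**Lemma 7.** *Every polynomial $\Phi$ of degree at most $D$ satisfies $|\Phi(z)|\le e^{2D\sqrt{|z|}}\sup_{[0,1]}|\Phi|$ for all $z\in\mathbb C$. For $1\le t\le D$, there is a signed measure $\sigma_t$ on $[0,1]$ with $\|\sigma_t\|\le(eD/t)^{2t}$ such that $\int\Phi\,d\sigma_t=[\lambda^t]\Phi$ for all such $\Phi$.*

**Proof.** The function $\Phi(\sin^2\varphi)$ is a trigonometric polynomial of degree at most $2D$. By the maximum principle, its modulus is at most $e^{2D|\operatorname{Im}\varphi|}\sup_{[0,1]}|\Phi|$. Every $z$ has the form $\sin^2\varphi$, and $|\sin\varphi|\ge|\sinh\operatorname{Im}\varphi|\ge|\operatorname{Im}\varphi|$. This proves the first claim. Cauchy's estimate on $|z|=(t/D)^2$ then gives $|[\lambda^t]\Phi|\le(eD/t)^{2t}\sup_{[0,1]}|\Phi|$. The Hahn–Banach and Riesz theorems provide $\sigma_t$. $\blacksquare$

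**Lemma 8.** *For all $w$ and $b$,*
$$\Big|\int(w\cdot z+b)_+\,d\mu\Big|\le\frac1{2\pi}\int_{\mathbb R}\frac{|\widehat\mu(sw)|}{s^2}\,ds.$$

**Proof.** Use $u_+=(u+|u|)/2$ and $|u|=\frac1\pi\int_{\mathbb R}(1-\cos su)s^{-2}ds$. The measure $\mu$ annihilates affine functions, and Fubini's theorem concludes. $\blacksquare$

Fix a smooth function $H:\mathbb R\to[0,1]$ with $H(u)=0$ for $u\le-1$ and $H(u)+H(-u)=1$.

**Lemma 9.** *There is an absolute constant $C_1\ge1$ with the following property. Let $0<h\le1/3$, and let $\ell_1,\dots,\ell_d$ be 2-Lipschitz affine functions of $z$ with $|\ell_j|\le3$ on the support of $\mu$. Then*
$$\Big|\int\prod_{j=1}^dH(\ell_j/h)\,d\mu\Big|\le\Big(C_1\log\frac1h\Big)^d\,\frac{I_C}{h}.$$

**Proof.** The case $d=0$ is trivial. Below, $C$ denotes absolute constants.

*A ridge function.* Let $\psi(v)=\int_0^1(1-s)e^{isv}ds$. Then $\psi'$ vanishes at infinity. Since $s^2(1-s)$ vanishes at $0$ and $1$, two integrations by parts give $|\psi''(v)|\le C/(1+v^2)$. Hence
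$$\psi(v)-\psi(0)=\int\psi''(b)\big[(v-b)_+-(-b)_+\big]db.$$
Consequently, every affine $\ell$ satisfies
$$\Big|\int\psi(\ell)\,d\mu\Big|\le C\,\mathrm{Lip}(\ell)\,I_C.\tag{1}$$

*One factor.* Let $G(u)=H(u/h)-H(u-4)$, which equals $H(u/h)$ for $u\le3$. Put $G_i=(u\frac d{du})^iG$ for $i=0,1,2$. The operator $u\frac d{du}$ commutes with dilations. So each $G_i$ is supported in $[-1,5]$ and satisfies $\|G_i\|_1\le C$, $\|G_i'\|_1\le C$ and $\|G_i'''\|_1\le C/h^2$. Therefore $|\widehat G_i(s)|\le C\min\{1,|s|^{-1},h^{-2}|s|^{-3}\}$, and
$$\int|\widehat G_i(s)|\,ds\le C\log\frac1h,\qquad\int|s|\,|\widehat G_i(s)|\,ds\le\frac Ch.\tag{2}$$

*The product.* Let $P(u)=\prod_jG(u_j)$ on $\mathbb R^d$, let $\mathcal E=\sum_ju_j\partial_j$, and let $\tilde P=(\mathcal E+1)(\mathcal E+2)P$. We have $\frac{d^2}{ds^2}[s^2P(su)]=\tilde P(su)$, so Taylor's formula gives
$$P(u)=\int_0^1(1-s)\tilde P(su)\,ds.$$
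The function $\tilde P$ is a sum of $(d+1)(d+2)$ tensor products of $G_0,G_1,G_2$. By (2) and Fourier inversion, $\tilde P(u)=\int e^{i\omega\cdot u}\varrho(\omega)d\omega$ with
$$\int\|\omega\|_1|\varrho(\omega)|\,d\omega\le d(d+1)(d+2)\,\frac Ch\Big(C\log\frac1h\Big)^{d-1}.$$
Thus $P(u)=\int\psi(\omega\cdot u)\varrho(\omega)d\omega$. Substitute $u_j=\ell_j(z)$ and apply (1) to $\sum_j\omega_j\ell_j$, whose Lipschitz constant is at most $2\|\omega\|_1$. $\blacksquare$

## Appendix B. Two Laws with Close Fourier Transforms

This appendix proves Proposition 6. We view $\mathbb R^{2n}$ as $n$ blocks, each a copy of $\mathbb R^2$.

### B.1 One block

Let $Q=\lfloor1/(16h)\rfloor$, so that $Q\ge16$ and $Q\ge1/(32h)$. Let $T\ge1$ be the largest integer with $4^{T^2}h\le1/16$, and put $\gamma=1/(4T)$. Then $T\le Q$ and $\log(1/h)\le((T+1)^2+2)\log4\le(4T)^2$. Hence
$$\gamma\le\tfrac14,\qquad\log(1/\gamma)\ge\tfrac12\log\log(1/h).\tag{3}$$

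**Lemma 10.** *There is an absolute constant $C_0\ge1$ for which the following objects exist. Put $m=1/(12C_0)$ and $m_s=m/s^2$. There are compact sets $L_1,\dots,L_Q\subset[h,\frac12]$, called levels, with $\min L_{s+1}\ge\max L_s+h$. There are probability measures $\pi_0$ and $\pi_s^\pm$, $1\le s\le Q$, on $[-\frac12,\frac12]^2$ such that:*

1. *Under $\pi_0$ and $\pi_s^-$, both coordinates are at most $-h$. Under $\pi_s^+$, one coordinate lies in $L_s$ and the other is at most $-h$.*
2. *$\pi_0\ge\sum_sm_s\pi_s^-$.*
3. *The differences $\kappa_s=\pi_s^+-\pi_s^-$ satisfy $|\widehat\kappa_s|\le\gamma_s(1-|\widehat\pi_0|)$ on $\mathbb R^2$, for numbers $\gamma_s\le C_0$ with $\sum_sm_s\gamma_s\le\gamma$.*

**Proof.** For $y>0$ and $v\in\{0,y\}$, let $\pi^-_{y,v}$ be uniform on $[-y-v,-y]^2$. It is a point mass when $v=0$. Let $\pi^+_{y,v}$ be the average of its two translates by $\pm(2y+v)(1,-1)$. Under $\pi^+_{y,v}$, one coordinate lies in $[y,y+v]$ and the other in $[-3y-2v,-3y-v]$. The difference $\kappa_{y,v}=\pi^+_{y,v}-\pi^-_{y,v}$ has Fourier transform
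$$\widehat\pi^-_{y,v}(\omega)\big(\cos((2y+v)(\omega_1-\omega_2))-1\big).$$
Write $|\omega|=\|\omega\|_\infty$. Since $|\widehat\pi^-_{y,y}(\omega)|\le2/(y|\omega|)$, we get
$$|\widehat\kappa_{y,0}|\le\min\{2,8y^2|\omega|^2\},\qquad|\widehat\kappa_{y,y}|\le18\min\{y^2|\omega|^2,(y|\omega|)^{-1}\}.\tag{4}$$

For $s\le T$, let $\pi_s^\pm$ be the average of $\pi^\pm_{y,y}$ over the $T$ scales $y=4^jh$ with $(s-1)T\le j<sT$. Let $L_s$ be the union of the corresponding intervals $[y,2y]$. All these scales are at most $1/64$. Summing the two geometric series in (4) gives
$$|\widehat\kappa_s|\le\frac{54}T\min\{1,|\omega|^2\}.$$

For $T<s\le Q$, let $y=\frac1{16}+sh\le\frac18$, $\pi_s^\pm=\pi^\pm_{y,0}$ and $L_s=\{y\}$. Then $|\widehat\kappa_s|\le2\min\{1,|\omega|^2\}$. The levels are separated as required.

For any nonnegative weights $m_s$ of sum at most $1/2$, put
$$\pi_0=\sum_sm_s\pi_s^-+\Big(1-\sum_sm_s\Big)\mathrm{Unif}\big([-\tfrac12,-\tfrac14]^2\big).$$
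Whatever the weights,
$$1-|\widehat\pi_0(\omega)|\ge\frac12\Big(1-\Big|\frac{\sin(|\omega|/8)}{|\omega|/8}\Big|\Big)\ge c_0\min\{1,|\omega|^2\}$$
for an absolute $c_0\in(0,1)$. Take $C_0=54/c_0$, with $\gamma_s=C_0/T$ for $s\le T$ and $\gamma_s=C_0$ otherwise. The weights in the statement have sum at most $1/6$, and $\sum_sm_s\gamma_s\le\frac1{12}(\frac2T+\frac1T)=\gamma$. $\blacksquare$

### B.2 Corrections of small mass

Set
$$D=\Big\lfloor\sqrt{\varepsilon mn/(8e^2)}\Big\rfloor,\qquad r=\min(Q,D).$$
For $n$ large, $1\le r\le D\le\sqrt n\le n/2$. Also $4e^2D^2/(mn)\le\varepsilon/2$.

For $t\le\min(r,k)$, define a signed measure $U_t^k$ on $k$ blocks as follows. Place $\kappa_1,\dots,\kappa_t$ on $t$ distinct blocks, place $\pi_0$ on the others, and take the tensor product. Then average over all $(k)_t=k(k-1)\cdots(k-t+1)$ placements.

**Lemma 11.** *Let $1\le t\le r$ and $k\ge n/2+t$. There is a signed measure $R_t^k$ of total mass zero with*
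$$\|R_t^k\|\le(\varepsilon/2)^t,\qquad\sup_\omega|\widehat R_t^k-\widehat U_t^k|\le(\varepsilon/2)^t\gamma^D.$$
*On its support, every coordinate lies in $[-\frac12,-h]\cup L_1\cup\dots\cup L_t$.*

**Proof.** For $J\subseteq\{1,\dots,t\}$, let
$$P_{J,\lambda}=\Big(\pi_0+\lambda\sum_{s\in J}m_s\kappa_s\Big)^{\otimes k}.$$
By Lemma 10, this is a probability measure with the required support when $\lambda\in[0,1]$. Its coefficient of $\lambda^t$ is a sum over all ways of choosing $t$ blocks and labelling each with an element of $J$. Inclusion–exclusion over $J$ keeps exactly the labellings that use each of $1,\dots,t$ once. Therefore
$$U_t^k=\frac1{(k)_t\,m_1\cdots m_t}\sum_J(-1)^{t-|J|}[\lambda^t]P_{J,\lambda}.$$
With $\sigma_t$ from Lemma 7, define
$$R_t^k=\frac1{(k)_t\,m_1\cdots m_t}\sum_J(-1)^{t-|J|}\int P_{J,\lambda}\,d\sigma_t(\lambda).$$
Its total mass is zero because $\sum_J(-1)^{t-|J|}=0$. Its norm is at most
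$$\frac{2^t\|\sigma_t\|}{(k)_t\,m_1\cdots m_t}\le2^t\Big(\frac{eD}t\Big)^{2t}\Big(\frac2n\Big)^t\frac{(t!)^2}{m^t}\le\Big(\frac{4e^2D^2}{mn}\Big)^t\le\Big(\frac\varepsilon2\Big)^t.\tag{5}$$

Fix $\omega=(\omega_1,\dots,\omega_k)\in(\mathbb R^2)^k$, and consider the polynomial
$$\Phi_J(\lambda)=\widehat P_{J,\lambda}(\omega)=\prod_{i=1}^k\Big(\widehat\pi_0(\omega_i)+\lambda\sum_{s\in J}m_s\widehat\kappa_s(\omega_i)\Big).$$
By item 3 of Lemma 10, every factor has modulus at most $1$ on the complex disc $|\lambda|\le1/\gamma$. Hence $|[\lambda^j]\Phi_J|\le\gamma^j$. On $[0,1]$, the terms of degree above $D$ thus sum to at most $\gamma^D$ in modulus. The measure $\sigma_t$ is exact on the other terms, so
$$\Big|\int\Phi_J\,d\sigma_t-[\lambda^t]\Phi_J\Big|\le\|\sigma_t\|\gamma^D.$$
Summing over $J$ and using (5) completes the proof. $\blacksquare$

**Lemma 12.** *For $n$ large, $\sup_\omega|\widehat U_r^n|\le\min\{n^{-r/3},\gamma^r\}$.*

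**Proof.** The number $(n)_r\widehat U_r^n(\omega)$ is the coefficient of $\theta_1\cdots\theta_r$ in
$$\prod_{i=1}^n\Big(\widehat\pi_0(\omega_i)+\sum_{s\le r}\theta_s\widehat\kappa_s(\omega_i)\Big).$$
This polynomial has modulus at most $1$ whenever $\sum_s|\theta_s|\gamma_s\le1$. Also $(n)_r\ge(n/2)^r$. Cauchy's estimate with all radii equal to $1/(C_0r)$ gives $|\widehat U_r^n|\le(2C_0r/n)^r$. Since $r\le\sqrt n$, this is at most $n^{-r/3}$ for large $n$. With radii $m_s/\gamma$, it gives $|\widehat U_r^n|\le(2r^2\gamma/(mn))^r\le\gamma^r$. $\blacksquare$

### B.3 The hard margin

Expand each of $\kappa_2,\dots,\kappa_r$ as $\pi_s^+-\pi_s^-$, and group the terms by the largest index at which $\pi^+$ is chosen:
$$
\begin{aligned}
(-1)^{r-1}\kappa_1\otimes\dots\otimes\kappa_r={}&\kappa_1\otimes\pi_2^-\otimes\dots\otimes\pi_r^-\\
&+\sum_{t=1}^{r-1}(-1)^t\,\kappa_1\otimes\dots\otimes\kappa_t\otimes\pi_{t+1}^+\otimes\pi_{t+2}^-\otimes\dots\otimes\pi_r^-.
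\end{aligned}
$$
Tensor this identity with $\pi_0^{\otimes(n-r)}$ and average over permutations of the blocks. We obtain
$$(-1)^{r-1}U_r^n=\nu_1-\nu_0+\sum_{t=1}^{r-1}(-1)^tV_t.\tag{6}$$
Here $\nu_1$ and $\nu_0$ are the probability measures arising from $\pi_1^+$ and $\pi_1^-$ in the first term. Under $\nu_0$, all coordinates are at most $-h$. Under $\nu_1$, one coordinate is at least $h$ and the others are at most $-h$.

The measure $V_t$ is an average over the placements of $\pi^+_{t+1},\pi^-_{t+2},\dots,\pi^-_r$, with $U_t^{n-r+t}$ on the remaining blocks. Let $V_t'$ be obtained by putting $R_t^{n-r+t}$ on those blocks instead. On the support of $V_t'$, exactly one coordinate lies in $L_{t+1}$. All the others are at most $-h$ or lie in lower levels. So $(0,x)$ has margin at least $h$ there.

Let $E=\sum_{t=1}^{r-1}(-1)^tV_t'$. By Lemma 11, $E$ has total mass zero and $\|E\|\le\sum_{t\ge1}(\varepsilon/2)^t\le\varepsilon$. Write its Jordan decomposition as $E=E^+-E^-$, and define
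$$P_1=\frac{\nu_1+E^+}{1+\|E\|/2},\qquad P_0=\frac{\nu_0+E^-}{1+\|E\|/2}.\tag{7}$$
These are probability measures under which the margin holds almost surely. Since $P_j\ge(1-\varepsilon)\nu_j$, the two probability bounds of Proposition 6 hold.

By (6) and Lemmas 11 and 12, and because $r$ equals $Q$ or $D$,
$$\sup_\omega|\widehat P_1-\widehat P_0|\le\sup_\omega|\widehat U_r^n|+\gamma^D\le n^{-Q/3}+2\gamma^D.$$
As $Q\ge16$, we have $Q/3\ge3+Q/8$. So the first term is at most $n^{-3}\exp(-\frac{\log n}{256h})$. By (3), for $n$ large,
$$2\gamma^D\le2\cdot2^{-D}\gamma^{D/2}\le n^{-3}\exp\Big(-\frac D4\log\log\frac1h\Big).\tag{8}$$
Since $D$ is at least a constant times $\sqrt n$, the sum is at most $n^{-2}e^{-c\Gamma_{\rm h}(n,h)}$. Neither $c$ nor the required size of $n$ depends on $h$.

### B.4 The soft margin

Write $U_1^n=\nu_1-\nu_0$ according to $\kappa_1=\pi_1^+-\pi_1^-$. Take $E=-R_1^n$, and define $P_0,P_1$ by (7). Again $P_j\ge(1-\varepsilon)\nu_j$. This gives the two probability bounds, and it gives the margin with probability at least $1-\varepsilon$. Lemma 11 yields $\sup|\widehat P_1-\widehat P_0|\le\gamma^D$, and (8) concludes the proof of Proposition 6. $\blacksquare$

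## Appendix C. From the Two Laws to Unfair Classifiers

**Proof of Theorem 2.** Let $n$ be the largest integer with $3(2n+1)\le K$. Apply Proposition 6 with $h=\xi$, in its hard or soft version. Let $\Gamma$ be the corresponding exponent, and put $\zeta=n^{-2}e^{-c\Gamma(n,\xi)}$. We add one variable at scale $\xi$, which produces the prefactor $\xi$ in the bound.

*The configuration.* Let $A$ and $B$ be independent uniform bits. Given them, draw $X\sim P_B$. Independently of $X$, put $V=0$ if $A=B$, and put $V=\pm2\xi$ with a uniform sign otherwise. Set $X_0=0$ and $(v_1,v_2,v_3)=(\xi,V,-V)$. The coordinates of $Z_y$ are
$$X_k+v_j,\qquad0\le k\le2n,\quad1\le j\le3,$$
followed by constants $-3/4$ up to dimension $K$. All of them lie in $[-1,1]$. The vector $Z_a\in\mathbb R^M$ is the one-hot encoding of $A$, and both heads are the identity.

*Margin and unfairness.* The vector $(v_1,v_2,v_3)$ always has margin $\xi$, and its argmax is $1$ exactly when $A=B$. Thus $Z_y$ has margin at least $\xi$ whenever $(0,X)$ does, which gives the claims about $\delta$.

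Write $\hat Y=(k,j)$. Given $(A,B)$, the identity $\mathbf 1\{k\ne0\}=B$ holds with probability at least $1-\varepsilon$. When it holds, $A=1$ if and only if $\hat Y$ belongs to
$$S=\{(k,1):k\ne0\}\cup\{(0,2),(0,3)\}.$$

*The critic.* Let $w=(w_y,w_a)$ with $\|w\|_q\le1$, so that $\|w\|_\infty\le1$. Up to an additive constant, $w_y\cdot Z_y=w'\cdot X+w''V$ for some $w'$ and some $|w''|\le K$. Let $\phi_a$ be the characteristic function of $w_y\cdot Z_y$ given $A=a$. Averaging over $B$ gives
$$|\phi_1(s)-\phi_0(s)|=\tfrac12\big|\widehat P_1(sw')-\widehat P_0(sw')\big|\,\big(1-\cos(2\xi w''s)\big).$$
Moreover $\widehat\mu(sw)=\frac14(\phi_1(s)-\phi_0(s))(e^{isw_{a,1}}-e^{isw_{a,0}})$. Therefore $|\widehat\mu(sw)|\le\frac\zeta4(1-\cos(2\xi w''s))$, and Lemma 8 gives
$$I_C\le\frac1{2\pi}\cdot\frac\zeta4\cdot2\pi\xi K=\frac{\xi K\zeta}4.$$
For large $K$ we have $K\le n^2$, and $\Gamma(n,\xi)$ is at least a constant times $\Gamma(K,\xi)$. The theorem follows. $\blacksquare$

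**Proof of Corollary 5.** Apply the hard version of Proposition 6 with $n=\lfloor(K-1)/2\rfloor$ and $h=2\xi$, and let $\zeta$ be its Fourier bound. In group $a$, draw $X\sim P_a$ and form $(0,X)$. Pad with $-3/4$ if necessary, and add independent noise uniform on $[-\xi/2,\xi/2]^K$. The resulting vector $Z_y$ has margin at least $\xi$ and the same argmax as $(0,X)$. The first coordinate has the stated probabilities of being the argmax.

The two characteristic functions of $Z_y$ differ by at most $\zeta$. By Bochner's theorem, the squared maximum mean discrepancy is an average of their squared difference. So the discrepancy is at most $\zeta$.

For projections, we may assume $\|w\|_\infty=1$. Then $w\cdot Z_y$ contains an independent summand uniform on an interval of length $\xi$. Let $u$ be the difference of its two densities. Pointwise, $|\widehat u|$ is at most $\zeta$ times the modulus of the characteristic function of that summand. Plancherel's theorem gives $\|u\|_2^2\le\zeta^2/\xi$. Since $u$ is supported in $[-K,K]$ and $\xi\ge1/K$,
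$$\tfrac12\|u\|_1\le\tfrac12\zeta\sqrt{2K/\xi}\le K\zeta.$$
Finally, $K\le n^2$, and $\Gamma_{\rm h}(n,2\xi)$ is at least a constant times $\Gamma_{\rm h}(K,\xi)$. $\blacksquare$

## Appendix D. Bounding $\Delta$ by $I_C(Z_y,Z_a)$

This appendix proves Theorem 3. Choose a set $S$ of pairs such that $\chi=\mathbf 1\{(\hat Y,\hat A)\in S\}$ satisfies $\int\chi\,d\mu=\Delta$. Write $x=f(z_y)$. We build functions $F_k(x)$ that approximate $\mathbf 1\{\hat Y=k\}$. The functions $F'_m$ are built in the same way from $g(z_a)$, with $M$ in place of $K$. We then test $\mu$ against
$$F=\sum_{(k,m)\in S}F_kF'_m.$$

### D.1 Comparing the logits with each other

Let $D=\lceil(21/\eta)^{1/4}\sqrt N\rceil$. The identity
$$\Phi(\sin^2\varphi)=\Big(\frac{\sin D\varphi}{D\sin\varphi}\Big)^4$$
defines a polynomial of degree at most $2D$, a Jackson kernel. It satisfies $\Phi(0)=1$ and $0\le\Phi(u)\le\min\{1,(D^2u)^{-2}\}$ on $[0,1]$. By Lemma 7, $|\Phi|\le e^{8D}$ on the circle $|z|=4$. So the absolute values of its coefficients sum to at most $e^{9D}$. Define
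$$\rho_k=\sum_{j\ne k}H\Big(\frac{x_j-x_k}\xi\Big),\qquad F_k=\Phi(\rho_k/K).$$

Because $H(u)+H(-u)=1$, any $i$ of the numbers $\rho_k$ sum to at least $\binom i2$. The $i$-th smallest is therefore at least $(i-1)/2$. If we leave out one index with the smallest $\rho_k$, the remaining $F_k$ sum to at most
$$\sum_{i\ge2}\Big(\frac{2K}{D^2(i-1)}\Big)^2\le\frac{7K^2}{D^4}\le\frac\eta3.$$
If $x$ has margin at least $\xi$, its argmax has $\rho_k=0$ and $F_k=1$. Since $(1+\eta/3)^2\le1+\eta$, we have $0\le F\le1+\eta$ everywhere. Wherever both margins hold, $\chi\le F\le\chi+\eta$.

A margin fails with probability $\delta$ under the joint law, and with probability at most $2\delta$ under the product law. Hence
$$\Delta=\int F\,d\mu+\mathbb E_{\rm joint}[\chi-F]+\mathbb E_{\rm product}[F-\chi]\le\int F\,d\mu+\delta+(\eta+2\delta).$$

The function $F$ is a linear combination of products of at most $4D$ factors of the form in Lemma 9, with $h=\xi$. The absolute values of the coefficients sum to at most $N^2e^{18D}$. Therefore
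$$\int F\,d\mu\le N^2e^{18D}\Big(C_1\log\frac1\xi\Big)^{4D}\frac{I_C}\xi\le e^{C\Gamma_{\rm s}(N,\xi)}\frac{I_C}\xi.$$
This proves the first claim.

### D.2 Comparing the logits with thresholds

Now assume $\delta=0$. If $1/\xi>N$, then $\Gamma_{\rm s}\le1/\xi\le2(\log N)/\xi$. So $\Gamma_{\rm s}\le2\Gamma_{\rm h}$, and D.1 suffices. Assume from now on that $1/\xi\le N$.

Let $n=\lfloor4/\xi\rfloor$ and $t_i=1-i\xi/2$. Define
$$H_{k,i}=H\Big(\frac{x_k-t_i}{\xi/4}\Big),\qquad F_k=\sum_{i=0}^{n}H_{k,i}\prod_{0\le i'<i}\Big(1-\sum_jH_{j,i'}\Big).$$
Suppose that $x\in[-1,1]^K$ has margin at least $\xi$ and argmax $k^*$. Let $i^*$ be the first index with $t_{i^*}\le x_{k^*}-\xi/4$. Then $i^*\ge1$ and $t_{i^*}>x_{k^*}-3\xi/4>-1$, so $i^*\le n$.

We have $H_{k^*,i^*}=1$, and $H_{k,i}=0$ for all $k\ne k^*$ and $i\le i^*$. The terms with $i>i^*$ therefore vanish. It follows that $F_k=0$ for $k\ne k^*$. By telescoping,
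$$F_{k^*}=1-\prod_{i\le i^*}(1-H_{k^*,i})=1.$$

Thus $F=\chi$ almost surely under both laws. Each $F_k$ is a combination of products of at most $n+1$ factors, with coefficients whose absolute values sum to at most $(K+1)^{n+1}$. Lemma 9 with $h=\xi/4$ gives
$$\Delta\le N^2\Big((N+1)C_1\log\frac4\xi\Big)^{2n+2}\frac{4I_C}\xi\le\exp\Big(\frac{C\log N}\xi\Big)\frac{I_C}\xi,$$
where the last step uses $1/\xi\le N$. Taking the better of this bound and that of D.1 proves the second claim. $\blacksquare$
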